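# A Universal Quantisation for Kippenhahn's Conjecture and a Sharp Non-Crossing Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quantum Kippenhahn Theorem says that for every irreducible tuple $A=(A_1,\dots,A_g)$ of hermitian $d\times d$ matrices there are hermitian matrices $X_i$, depending on $A$, such that $\sum X_i\otimes A_i$ has a simple eigenvalue. We show that one tuple $X$ serves every $A$, and we determine which multiplicities can survive. Let $g\ge2$, and let $X$ have order $n\ge 20g^2d^3$ and algebraically independent real coordinates. Then for every irreducible $A$ the multiplicities of the non-zero eigenvalues satisfy
$$\sum_{\lambda\ne0}(m_\lambda^2-1)\le(g-1)d^2 .$$
Every pattern of multiplicities allowed by this inequality occurs for an open set of $X$. For $X$ as above, the spectrum of the single matrix $\sum X_i\otimes A_i$ determines any hermitian tuple $A$ of order $d$ up to unitary equivalence. In the other direction, for even $d\geq 8$ we show that no $X$ of order less than $(g-1)(d-2)/8$ produces a simple eigenvalue for every irreducible $A$.

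*Keywords:* free analysis; linear pencil; multiple eigenvalues; non-crossing rule; Kippenhahn conjecture.

## 1. Introduction

The feasible region of a semidefinite program is cut out by a linear matrix inequality, and its boundary lies on the hypersurface where the determinant of a linear pencil vanishes. The gradient of this determinant is zero wherever the kernel has dimension greater than one. This may reflect a corner of the region, or it may be an accident of the pencil. It is therefore natural to ask which multiple eigenvalues a hermitian pencil can have, and what causes them.

**Definition 1 (Tuples and pencils).** Fix $g\ge2$, and write $\mathbb H_d$ for the real space of hermitian matrices of order $d$. A tuple $A\in\mathbb H_d^g$ is *irreducible* if it is non-zero and its members have no common invariant subspace other than $0$ and $\mathbb C^d$. By Burnside's theorem, this means that they generate $M_d(\mathbb C)$. Two tuples are *equivalent* if they are simultaneously unitarily similar. The *quantisation* of $A$ by $X\in\mathbb H_n^g$ is
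$$L_A(X)=\sum_{i=1}^g X_i\otimes A_i .$$

For $n=1$ we recover the ordinary pencil. Kippenhahn [8] conjectured that a hermitian pair is reducible whenever its characteristic polynomial has a repeated factor. Shapiro [16] confirmed this for orders up to five. Laffey [10] then found an irreducible pair of order eight all of whose linear combinations have only double eigenvalues, and Li, Spitkovsky and Shukla [12] gave counterexamples of order six with one repeated factor. Stessin [18] and Stessin and Yang [19] have recently obtained reducibility criteria by adjoining further elements of the generated algebra to the tuple.

Quantisation repairs the conjecture. Klep and Volčič [9] proved the Quantum Kippenhahn Theorem: for every irreducible $A$, some $L_A(X)$ has a simple non-zero eigenvalue. Helton, Klep and Volčič [6] proved that $\det(I-L_A(X))$ is an irreducible polynomial in $X$ once $n$ is large. Derksen, Klep, Makam and Volčič [3] showed that $n=(g+1)d$ suffices for a simple eigenvalue, and that ranks of quantised pencils separate inequivalent tuples. In all of these results, the choice of $X$ depends on the tuples being examined.

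Lawrence [11] looked for concrete $X$. He constructed a one-parameter family of counterexamples in each even order $d\geq 8$, and a single pair of $2\times2$ matrices which produces at least six simple eigenvalues for almost every member of that family. This raises the question that we study. Can one quantisation be fixed in advance for *all* irreducible tuples, and how much degeneracy can it leave behind?

### 1.1. Main results

The *coordinates* of a hermitian tuple are the diagonal entries of its members, together with the real and imaginary parts of the entries above the diagonal.

**Definition 2 (Generic tuple).** A tuple $X\in\mathbb H_n^g$ is *generic* if its $gn^2$ coordinates are algebraically independent over $\mathbb Q$.

Almost every tuple is generic. By the Lindemann–Weierstrass theorem, one example has coordinates $e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\dots$, running through the first $gn^2$ primes. We write $m_\lambda$ for the multiplicity of an eigenvalue $\lambda$ of $L_A(X)$.

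**Theorem 1 (Universal quantisation).** *Let $X$ be generic of order $n\ge20g^2d^3$. For every irreducible $A\in\mathbb H_d^g$,*
$$\sum_{\lambda\ne0}(m_\lambda^2-1)\le(g-1)d^2. \tag{1}$$
*Moreover, $L_A(X)$ has at least $n-2gd^2$ simple non-zero eigenvalues.*

For a pair, the right side of (1) is $d^2$. So at most $d^2/3$ distinct non-zero eigenvalues are repeated, however large $n$ is and however the pair is chosen once $X$ is known.

Inequality (1) has a simple meaning. Von Neumann and Wigner [13] observed that an $m$-fold eigenvalue imposes $m^2-1$ conditions on a hermitian matrix. Irreducible tuples, up to equivalence and scaling, depend on $(g-1)d^2$ parameters. For a particular family of operators such a count is only a hypothesis, as Arnold [1] stressed, and the counterexamples to Kippenhahn's conjecture violate it. Theorem 1 says that after one fixed quantisation the count holds without exception.

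**Example 1 (The eigenvalue zero).** In terms of $3\times3$ matrix units, let $A_1=E_{12}+E_{21}$ and $A_2=E_{13}+E_{31}$. This pair is irreducible, but $L_A(X)$ has rank at most $2n$ for every $X$. So zero must be omitted from (1).

The same $X$ also distinguishes tuples from one another.

**Theorem 2 (One spectrum is a complete invariant).** *Let $X$ be generic of order $n\ge20g^2d^3$.*

1. *If $A$ and $A'$ are irreducible of orders at most $d$, and $L_A(X)$ and $L_{A'}(X)$ share $2(g-1)d^2+2$ distinct positive eigenvalues, then $A$ and $A'$ are equivalent.*
2. *Arbitrary tuples $A,A'\in\mathbb H_d^g$ are equivalent if and only if $L_A(X)$ and $L_{A'}(X)$ have the same characteristic polynomial.*
3. *If $k$ divides $d$ and $A\in\mathbb H_d^g$, then the characteristic polynomial of $L_A(X)$ is a $k$-th power if and only if $A$ is equivalent to a direct sum of $k$ copies of one tuple.*

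Part 3 is the perfect-power form of Kippenhahn's conjecture, with the pencil replaced by one matrix. Part 2 may be compared with Specht's criterion [17], which uses the traces of all words in $A$. Here the traces of the powers of a single matrix suffice.

### 1.2. Limits of quantisation

Inequality (1) is the only restriction on the repeated eigenvalues that holds for all generic $X$.

**Theorem 3 (Sharpness).** *Let $m_1,\dots,m_k\ge2$ be integers with $\sum(m_j^2-1)\le(g-1)d^2$, and let $n\ge gd^3$. There is a non-empty open subset of $\mathbb H_n^g$ such that, for each $X$ in it, some irreducible $A\in\mathbb H_d^g$ gives $L_A(X)$ distinct positive eigenvalues of multiplicities exactly $m_1,\dots,m_k$.*

Nor can a special choice of $X$ remove all coincidences. List the eigenvalues of $L_A(X)$ with multiplicity as $\lambda_1\ge\dots\ge\lambda_{nd}$.

**Theorem 4 (Surviving counterexamples).** *Let $d\ge8$ be even, and let $X\in\mathbb H_n^g$ be arbitrary. Given odd indices $k_1,\dots,k_\ell<nd$ with $\ell<(g-1)d(d-2)/16$, there is an irreducible tuple $A$ of real symmetric matrices of order $d$ with*
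$$\lambda_{k_j}=\lambda_{k_j+1}\qquad(1\le j\le\ell).$$
*In particular, if $n<(g-1)(d-2)/8$, then $L_A(X)$ has a square characteristic polynomial for some irreducible $A$.*

Section 2 contains the main dimension count. Theorems 1 to 4 are proved in Sections 3 to 6, in that order.

## 2. A dimension count for quantised pencils

We use the basic dimension theory of semialgebraic sets [2]. Write $\operatorname{td}F$ for the transcendence degree of a field $F\subseteq\mathbb R$ over $\mathbb Q$, and $\mathbb Q(A)$ for the field generated by the coordinates of $A$.

If a semialgebraic set is defined over $F$, then the coordinates of each of its points have transcendence degree over $F$ at most the dimension of the set. Consequently:

$$\text{if } W\subseteq\mathbb H_n^g \text{ is defined over } F \text{ and contains a generic tuple, then } \operatorname{codim}W\le\operatorname{td}F. \tag{2}$$

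Passing from a codimension bound to one test point for a whole family is a familiar device; see Heintz and Schnorr [5]. The work lies in finding the codimension. We begin with two preliminary lemmas.

**Lemma 1 (Counting parameters).** *Every irreducible $A\in\mathbb H_d^g$ is equivalent to a tuple $B$ with $\operatorname{td}\mathbb Q(B)\le(g-1)d^2+1$. If $A$ is equivalent to $-A$, then this bound may be replaced by $(g-1)d^2/2+1$.*

*Proof.* In each unitary orbit of irreducible tuples, select the point whose coordinates are lexicographically least. It exists because the orbit is compact. The selected points form a semialgebraic set $\Sigma$ defined over $\mathbb Q$. By Schur's lemma, the non-empty fibres of the action map $\Sigma\times\mathrm U(d)\to\mathbb H_d^g$ are circles. Hence $\dim\Sigma\le gd^2-d^2+1$.

Now suppose that $JA_iJ^*=-A_i$ for all $i$, with $J$ unitary. Then $J^2$ is scalar, so we may take $J^2=I$. The $A_i$ are off-diagonal with respect to the eigenspaces of $J$, which have dimensions $a$ and $b$, say. Repeat the argument with the $2gab$-dimensional space of off-diagonal tuples and the group $\mathrm U(a)\times\mathrm U(b)$. The resulting bound is
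$$2gab-a^2-b^2+1\le2(g-1)ab+1\le(g-1)d^2/2+1.\qquad\square$$

**Lemma 2 (Almost invariant subspaces).** *Let $Q$ be a diagonalisable matrix of order $s$ whose eigenvalues have multiplicity at most $\mu$. Consider the $\nu$-dimensional subspaces $N\subseteq\mathbb C^s$ for which $\{w\in N:Qw\in N\}$ has codimension at most $b$ in $N$. They form a family of complex dimension at most $bs+\nu\mu$.*

*Proof.* Put $N_0=N$ and $N_{t+1}=\{w\in N:Qw\in N_t\}$. These subspaces decrease to a $Q$-invariant subspace $N_\infty$, and $Q$ induces injections
$$N_{t+1}/N_{t+2}\longrightarrow N_t/N_{t+1}.$$
Choose a basis of the last non-zero quotient, apply $Q$, extend to a basis of the preceding quotient, and continue. This expresses $N$ as the sum of $N_\infty$ and the spans of $\dim(N_0/N_1)\le b$ chains $w,Qw,\dots,Q^tw$.

The space $N_\infty$ is spanned by at most $\nu$ eigenvectors of $Q$. There are finitely many choices for the lengths of the chains and for the eigenvalues. Each chain then depends on at most $s$ parameters, and each eigenvector on at most $\mu$. $\square$

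The next proposition shows that eigenvalue conditions for inequivalent tuples are independent, outside a set of large codimension. The idea of sorting the solutions of a matrix equation by their kernels follows Schofield's treatment of quiver representations [15].

**Proposition 3 (Codimension estimate).** *Let $B^1,\dots,B^k$ be pairwise inequivalent irreducible tuples of orders $d_j\le d$, and let $m_1,\dots,m_k$ be positive integers. Put*
$$s=\sum_j d_jm_j,\qquad M=\sum_j m_j^2,$$
*and let $\mu$ be the largest multiplicity of an eigenvalue of $\bigoplus_j I_{m_j}\otimes\sum_i(B_i^j)^2$. Then the set*
$$W=\{X\in\mathbb H_n^g:\dim\ker(I-L_{B^j}(X))\ge m_j\text{ for all }j\}$$
*has codimension at least $\min\{M,\ n-(g+1)s-d\mu\}$.*

*Proof.* We may assume that $n>(g+1)s+d\mu$. Identify $\mathbb C^n\otimes\mathbb C^{d_j}$ with the $n\times d_j$ matrices, so that $X_i\otimes B_i^j$ acts by $r\mapsto X_ir(B_i^j)^T$. Define hermitian matrices of order $s$ by
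$$C_i=\bigoplus_j I_{m_j}\otimes(B_i^j)^T .$$
The transposed tuples are again irreducible and pairwise inequivalent. Thus the $C_i$ have no common kernel, and their commutant is $\bigoplus M_{m_j}(\mathbb C)$, which has complex dimension $M$.

Given $X\in W$, choose $m_j$ independent eigenvectors for each $j$, and place them side by side. This gives an $n\times s$ matrix $R$ with
$$\sum_iX_iRC_i=R. \tag{3}$$
A minimal invariant subspace of the tuple $C$ lies in the $j$-th summand for some $j$. It has the form $\{(c_1w,\dots,c_{m_j}w):w\in\mathbb C^{d_j}\}$ with $c\ne0$. If it were contained in $\ker R$, the eigenvectors chosen for $B^j$ would be dependent. Therefore

$$\ker R\text{ contains no non-zero invariant subspace of }C. \tag{4}$$

We consider two cases.

*Case 1: $R$ is injective.* By polar decomposition there is a unitary $V$ of order $n$ such that
$$V^*R=\begin{pmatrix}G\\0\end{pmatrix},\qquad V^*X_iV=\begin{pmatrix}P_i&T_i^*\\T_i&S_i\end{pmatrix},$$
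where $G$ is positive definite of order $s$. Put $\Gamma_i=GP_iG$. Equation (3) becomes
$$\sum_i\Gamma_iC_i=G^2,\qquad\sum_iT_iGC_i=0. \tag{5}$$

Since $G^2$ is hermitian, $\sum[\Gamma_i,C_i]=0$. Consider the real linear map
$$\mathbb H_s^g\to\mathbb H_s,\qquad\Gamma\mapsto\sqrt{-1}\sum_i[\Gamma_i,C_i].$$
The orthogonal complement of its image is the hermitian part of the commutant of $C$. So its kernel has dimension $(g-1)s^2+M$. By (5), the tuple $\Gamma$ determines $G$, and hence the $P_i$.

Because the $C_i$ have no common kernel, the second equation in (5) consists of $s(n-s)$ independent complex conditions. It leaves $2(g-1)s(n-s)$ real parameters for the $T_i$. The $S_i$ contribute $g(n-s)^2$ parameters. The matrix $V$ contributes $n^2$, but for a given $R$ it is determined only up to $\mathrm U(n-s)$. The pairs $(X,R)$ therefore form a set of dimension at most
$$n^2-(n-s)^2+(g-1)s^2+M+2(g-1)s(n-s)+g(n-s)^2=gn^2+M .$$

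If $(X,R)$ is such a pair, then so is $(X,RZ)$ for every invertible $Z$ in the commutant of $C$. These pairs are distinct because $R$ is injective, and they form a set of real dimension $2M$. So the tuples $X$ arising in this case form a set of dimension at most $gn^2-M$.

*Case 2: $R$ is not injective.* Retain the shortest initial list of eigenvectors for which the corresponding matrix is not injective, and discard the others together with their blocks of $C$. There are finitely many possibilities for the retained blocks. This step does not increase $s$ or $\mu$, and it preserves (3) and (4), so we keep the same notation. Now $N=\ker R$ has dimension $\nu$ with $1\le\nu\le d$.

In this case we allow $X$ to be any complex tuple and count complex dimensions. This is enough, since $\mathbb H_n^g$ is a real form of $M_n(\mathbb C)^g$. Define
$$N^-=\{w\in\mathbb C^s:C_iw\in N\text{ for all }i\}.$$
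Equation (3) shows that $N^-\subseteq N$. Equality would make $N$ invariant, contrary to (4). Hence
$$\beta=\nu-\dim N^-\ge1 .$$

Fix $N$. The matrices $R$ with kernel $N$ depend on $n(s-\nu)$ parameters. For each of them, the $gn\times s$ matrix obtained by stacking $RC_1,\dots,RC_g$ has kernel $N^-$, and so has rank $s-\nu+\beta$. Equation (3) thus imposes $n(s-\nu+\beta)$ independent linear conditions on $X$. For fixed $N$, the possible $X$ have codimension at least $n\beta$.

It remains to count the subspaces $N$ with given $\nu$ and $\beta$. Put $Q=\sum C_i^2$, whose eigenvalues have multiplicity at most $\mu$. The map
$$N^-\to(N/N^-)^g,\qquad w\mapsto(C_1w,\dots,C_gw)$$
has a kernel of codimension at most $g\beta$ in $N^-$, and hence at most $(g+1)\beta$ in $N$. Every $w$ in this kernel satisfies $Qw\in N$. By Lemma 2, $N$ depends on at most $(g+1)\beta s+d\mu$ parameters.

The tuples $X$ arising in this case therefore have codimension at least
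$$\beta\big(n-(g+1)s\big)-d\mu\ge n-(g+1)s-d\mu.\qquad\square$$

We will apply the proposition in the following form.

**Lemma 4 (Counting principle).** *Let $X$ be generic of order $n\ge20g^2d^3$. Let $A^1,\dots,A^r$ be irreducible tuples, each of order at most $d$, whose orders sum to at most $2d$. Let $B^1,\dots,B^k$ be pairwise inequivalent. Suppose that each $B^j$ has the form $A^\alpha/\lambda$, where $\lambda\neq0$ is an eigenvalue of $L_{A^\alpha}(X)$ of multiplicity at least $m_j\geq1$. If $M=\sum m_j^2\le8gd^2$, then*
$$M\le\operatorname{td}\mathbb Q(B^1,\dots,B^k).$$

*Proof.* We estimate the quantities in Proposition 3. First, $s\le dM\le8gd^3$, so $(g+1)s\le12g^2d^3$.

Each matrix $\sum_i(A_i^\alpha)^2$ is positive definite. Together these matrices have at most $2d$ eigenvalues $q$, counted with multiplicity. For a given $\theta>0$, each $q$ satisfies $q/\lambda^2=\theta$ for two values of $\lambda$. Since $m_j\le\sqrt M$, it follows that $\mu\le4d\sqrt M$, and so
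$$d\mu\le8\sqrt{2g}\,d^3\le4g^2d^3 .$$
Thus $n-(g+1)s-d\mu\ge4g^2d^3\ge M$, and $W$ has codimension at least $M$. Since $X\in W$, the result follows from (2). $\square$

## 3. Quantisation of an arbitrary irreducible tuple

Throughout this section and the next, $X$ is generic of order $n\ge20g^2d^3$.

**Lemma 5.** *Let $A\in\mathbb H_d^g$ be irreducible, and let $\tau$ be an integer with $1\le\tau\le gd^2$. Suppose that every non-zero real multiple of $A$ is equivalent to a tuple $B$ with $\operatorname{td}\mathbb Q(B)\le\tau$. Let $\Lambda$ be a set of non-zero eigenvalues of $L_A(X)$ for which the tuples $A/\lambda$ are pairwise inequivalent. Then*
$$\sum_{\lambda\in\Lambda}(m_\lambda^2-1)\le\tau-1 .$$

*Proof.* Suppose not. Choose distinct $\lambda_1,\dots,\lambda_k\in\Lambda$ and integers $2\le m_j\le m_{\lambda_j}$ such that
$$S=\sum_j(m_j^2-1)\ge\tau,$$
with $\sum m_j$ as small as possible. Lowering $m_1$ by one, or deleting $\lambda_1$ if $m_1=2$, brings the sum down to at most $\tau-1$. Hence $(m_1-1)^2\le\tau$, and
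$$S\le(\tau-1)+(2m_1-1)\le\tau+2\sqrt\tau\le3\tau .$$
Since $k\le S/3$, we have $M=S+k\le4\tau\le4gd^2$.

Replace $A$ by an equivalent tuple so that $B^1=A/\lambda_1$ satisfies $\operatorname{td}\mathbb Q(B^1)\le\tau$. The other tuples $B^j=A/\lambda_j$ are obtained from $B^1$ using the $k-1$ ratios $\lambda_1/\lambda_j$. Lemma 4 gives $S+k\le\tau+k-1$, which is a contradiction. $\square$

*Proof of Theorem 1.* If $A/\lambda$ and $A/\lambda'$ are equivalent, comparing the traces of their sums of squares gives $\lambda'=\pm\lambda$.

Suppose first that $A$ is not equivalent to $-A$. We may then take $\Lambda$ to be the set of all non-zero eigenvalues. Lemma 1 allows $\tau=(g-1)d^2+1$, and Lemma 5 gives (1).

If $A$ is equivalent to $-A$, the spectrum of $L_A(X)$ is symmetric about zero. Take $\Lambda$ to be the set of positive eigenvalues. Lemma 1 now allows $\tau=\lfloor(g-1)d^2/2\rfloor+1$. Doubling the resulting inequality gives (1).

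Finally, choose a unit vector $\xi$ such that the numbers $a_i=\xi^*A_i\xi$ are not all zero. The matrix $\sum a_iX_i$ is a compression of $L_A(X)$. Let $c$ be its corank. Hermitian matrices of corank at least $c$ have codimension $c^2$, so (2) gives $c^2\le\operatorname{td}\mathbb Q(a_1,\dots,a_g)\le g$. Thus $L_A(X)$ has at least $n-g$ non-zero eigenvalues, counted with multiplicity.

For $m\ge2$ we have $m\le\frac23(m^2-1)$. By (1), repeated eigenvalues account for at most $\frac23(g-1)d^2$ of the non-zero ones. At least $n-2gd^2$ are therefore simple. $\square$

The same argument gives a better bound for tuples drawn from a smaller family.

**Corollary 6 (Families).** *Let $A\in\mathbb H_d^g$ be irreducible with $\operatorname{td}\mathbb Q(A)\le p$. Then*
$$\sum_{\lambda>0}(m_\lambda^2-1)\le p\qquad\text{and}\qquad\sum_{\lambda<0}(m_\lambda^2-1)\le p .$$
*In particular, if $p\le2$, every non-zero eigenvalue of $L_A(X)$ is simple.*

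*Proof.* Apply Lemma 5 with $\tau=\min\{p,(g-1)d^2\}+1$, first to the positive eigenvalues and then to the negative ones. $\square$

**Example 2 (Known counterexamples).** The entries of Lawrence's pairs are polynomials with rational coefficients in one parameter $b$, and the pairs are irreducible for $b\ne0$ [11, Theorem 2]. A generic pair of order $n\geq80d^3$ therefore makes every non-zero eigenvalue simple, for every $b\neq0$ at once. The same holds for Laffey's pair, which has integer entries. The quantisations in [11] are, of course, much smaller than ours.

## 4. Quantisation of several tuples at once

Two of our tuples may be scalar multiples of one another, in which case their spectra are related. The following lemma allows for this.

**Lemma 7 (Private eigenvalues).** *Let $A^1,\dots,A^r$ be pairwise inequivalent irreducible tuples, each of order at most $d$, whose orders sum to at most $2d$. Then each $L_{A^\alpha}(X)$ has a simple non-zero eigenvalue which is not an eigenvalue of any other $L_{A^\gamma}(X)$.*

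*Proof.* Let $d_\alpha$ be the order of $A^\alpha$. By Lemma 1, we may assume that $F_0=\mathbb Q(A^1,\dots,A^r)$ satisfies
$$p=\operatorname{td}F_0\le g\sum_\alpha d_\alpha^2\le2gd^2 .$$
Suppose that the conclusion fails for $A^1$. By Theorem 1, $L_{A^1}(X)$ has at least $(n-2gd^2)/2>2p$ simple non-zero eigenvalues with distinct absolute values. Each of them is shared with some other tuple.

We build a list of pairwise inequivalent tuples of the kind in Lemma 4, together with a field $F$ containing their coordinates. Start with the empty list and $F=F_0$. At each step, choose one of the above eigenvalues $\lambda$ such that $A^1/\lambda$ is not equivalent to a member of the list. Choose $\gamma\ne1$ such that $\lambda$ is also an eigenvalue of $L_{A^\gamma}(X)$. Add $A^1/\lambda$ to the list, and adjoin $\lambda$ to $F$. There are two possibilities.

- If $A^\gamma/\lambda$ is not equivalent to an earlier member, add it as well. It is not equivalent to $A^1/\lambda$. The list grows by two, and $\operatorname{td}F$ grows by at most one.
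- If $A^\gamma/\lambda$ is equivalent to an earlier member, comparing traces of sums of squares shows that $\lambda^2$ was already in $F$. The list grows by one, and $\operatorname{td}F$ is unchanged.

Before each of the first $p+1$ steps the list has at most $2p$ members, so a suitable $\lambda$ is available. After these steps, the length of the list exceeds $\operatorname{td}F$ and is at most $2p+2\le8gd^2$. This contradicts Lemma 4 with all $m_j=1$. $\square$

*Proof of Theorem 2.* For part 1, put $\tau=(g-1)d^2+1$ and $k=2\tau$. Suppose that $A$ and $A'$ are inequivalent and share the distinct positive eigenvalues $\lambda_1,\dots,\lambda_k$. We will apply Lemma 4 to at most $2k\le4gd^2$ tuples, with all $m_j=1$.

If $A'$ is not equivalent to a positive multiple of $A$, then the $2k$ tuples $A/\lambda_j$ and $A'/\lambda_j$ are pairwise inequivalent. Use Lemma 1 to choose representatives for $A/\lambda_1$ and $A'/\lambda_1$. All $2k$ tuples then lie over a field of transcendence degree at most $2\tau+k-1$. This is less than $2k$, contrary to Lemma 4.

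Otherwise we may assume that $A'=tA$, with $t>0$ and $t\ne1$. Let $\Lambda$ consist of the numbers $\lambda_j$ and $\lambda_j/t$, all of which are eigenvalues of $L_A(X)$. Joining $\lambda_j$ to $\lambda_j/t$ makes $\Lambda$ a disjoint union of $c=|\Lambda|-k$ paths. The tuples $A/\lambda$ with $\lambda\in\Lambda$ are pairwise inequivalent. They are determined by one of them, the number $t$, and $c-1$ further ratios. Lemmas 1 and 4 give $|\Lambda|\le\tau+c$. Hence $k\le\tau$, which is again a contradiction.

For part 2, decompose $A$ and $A'$ into irreducible summands and a zero summand. Apply Lemma 7 to representatives $A^\alpha$ of all the irreducible classes that occur in either tuple. The private eigenvalue of $A^\alpha$ has multiplicity in $L_A(X)$ equal to the number of times $A^\alpha$ occurs in $A$, and likewise for $A'$. If the characteristic polynomials agree, then so do these numbers. The zero summands then have equal orders, so $A$ and $A'$ are equivalent. The converse is clear.

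For part 3, suppose that the characteristic polynomial is a $k$-th power. The same argument shows that each irreducible summand of $A$ occurs a multiple of $k$ times. Since $k$ divides $d$, it also divides the order of the zero summand. So $A$ is a direct sum of $k$ copies of one tuple. Again the converse is clear. $\square$

## 5. Examples attaining the bound

We will construct one pair $(A,X^0)$ with the prescribed multiplicities, in such a way that varying $A$ splits the repeated eigenvalues in every possible direction. The implicit function theorem then finishes the proof. First we need a convenient $A$.

**Lemma 8.** *For every $d$ there is an irreducible real symmetric tuple $A$ of order $d$ such that the only solutions $Y\in M_d(\mathbb C)$ of $\sum_iA_i[Y,A_i]=0$ are the scalar matrices.*

*Proof.* Let $D=\operatorname{diag}(1,\dots,d)$, and let $J$ be the matrix with all entries equal to one. Take $A_1=D+tI$ and $A_2=J$, and let the remaining $A_i$ be zero. This tuple is irreducible. The equation reads
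$$(D+tI)[Y,D]+J[Y,J]=0 .$$
Suppose that it has a non-scalar solution for arbitrarily large $t$. Normalise these solutions to have trace zero and norm one, and let $Y$ be a limit point as $t\to\infty$.

Dividing the equation by $t$ shows that $[Y,D]=0$, so $Y=\operatorname{diag}(y_1,\dots,y_d)$. The first term of the equation always has zero diagonal. Hence $J[Y,J]$ has zero diagonal, which says that $\sum_by_b=dy_a$ for each $a$. Since $Y$ has trace zero, $Y=0$. This contradicts the normalisation. $\square$

*Proof of Theorem 3.* Take $A$ as in Lemma 8 and put $Q=\sum A_i^2$. As in Case 1 of Proposition 3, the tuples $\Gamma\in\mathbb H_d^g$ with $\sum[\Gamma_i,A_i]=0$ form a space of dimension $(g-1)d^2+1$. This space contains $A$ itself, so the subspace
$$\mathcal T=\Big\{\Gamma\in\mathbb H_d^g:\sum_i[\Gamma_i,A_i]=0,\ \sum_i\operatorname{tr}(\Gamma_iA_i)=0\Big\}$$
has dimension $(g-1)d^2$.

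For each $j$, choose a basis $Z_{jl}$, $1\le l\le m_j^2-1$, of the traceless hermitian matrices of order $m_j$. By hypothesis, we can choose tuples $\Gamma^{jl}\in\mathcal T$, one for each pair $(j,l)$, which are all linearly independent. For small $\varepsilon>0$ define
$$\widehat\Gamma_i^j=I_{m_j}\otimes A_i+\varepsilon\sum_lZ_{jl}\otimes\Gamma_i^{jl}.$$
The matrix $\sum_i\widehat\Gamma_i^j(I\otimes A_i)$ is hermitian and close to $I\otimes Q$. Let $G_j$ be its positive definite square root, and put
$$P_i^j=G_j^{-1}\widehat\Gamma_i^jG_j^{-1}.$$
Then $\sum_iP_i^jG_j(I\otimes A_i)=G_j$.

Split $G_j$ into $m_j$ blocks $r_1,\dots,r_{m_j}$, each with $d$ columns. Since $A_i^T=A_i$, these blocks are eigenvectors of $L_A(P^j)$ with eigenvalue $1$. The trace condition in the definition of $\mathcal T$ gives $\operatorname{tr}(r_a^*r_b)=\delta_{ab}\operatorname{tr}Q$. So they are orthogonal and have equal norms.

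At $\varepsilon=0$, the tuple $P^j$ is a direct sum of $m_j$ copies of $(Q^{-1/2}A_iQ^{-1/2})_i$. On each copy, substituting $r=Q^{1/2}Y$ turns the eigenvector equation into the equation of Lemma 8. The eigenvalue $1$ therefore has multiplicity exactly $m_j$ at $\varepsilon=0$. Multiplicity is upper semicontinuous, so the same holds for small $\varepsilon$. Fix such an $\varepsilon>0$.

Now let
$$X^0=t_1P^1\oplus\dots\oplus t_kP^k\oplus0 .$$
Here the $t_j>0$ are chosen so that $t_j$ is not an eigenvalue coming from any other block. There is room for these blocks, since $d\sum m_j\le\frac23(g-1)d^3\le n$. The eigenvalue $t_j$ of $L_A(X^0)$ has multiplicity $m_j$.

For $(A',X)$ near $(A,X^0)$, the eigenvalues of $L_{A'}(X)$ close to $t_j$ have a spectral subspace of dimension $m_j$ which varies smoothly [7, Chapter II]. Extend the normalised $r_a$ to a smooth orthonormal frame of this subspace. Let $\Psi_j(A',X)$ be the traceless part of the matrix of $L_{A'}(X)$ in this frame. Then $\Psi_j(A,X^0)=0$.

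The derivative of $\Psi_j$ at this point, in a direction $E\in\mathbb H_d^g$ of the first variable, is the traceless part of the compression of $L_E(X^0)$ to the eigenspace. Since $r_a^*P_i^jr_b$ is the $(a,b)$ block of $\widehat\Gamma_i^j$, this derivative equals
$$\frac{\varepsilon t_j}{\operatorname{tr}Q}\sum_l\Big(\sum_i\operatorname{tr}(\Gamma_i^{jl}E_i^T)\Big)Z_{jl}.$$
The $\Gamma^{jl}$ are linearly independent. So the derivative of $(\Psi_1,\dots,\Psi_k)$ in the first variable is surjective.

By the implicit function theorem, for every $X$ near $X^0$ there is an $A'$ near $A$ at which all the $\Psi_j$ vanish. Irreducibility is an open condition, so $A'$ is irreducible. The matrix $L_{A'}(X)$ has an eigenvalue of multiplicity exactly $m_j$ near each $t_j$. $\square$

## 6. Counterexamples which survive a given quantisation

Topological obstructions to simple spectrum were studied by Friedland, Robbin and Sylvester [4]. To force many coincidences at once, we combine such an obstruction with the covering argument of Schwarz [14]. We use standard facts about Stiefel–Whitney classes [20].

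*Proof of Theorem 4.* Write $d=2e$, so that $e\ge4$. As in [11], we build our tuples from
$$\alpha=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\beta=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad U=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Let $D=\operatorname{diag}(1,\dots,e)$. Let $E$ be the $e\times e$ matrix with ones in its first row and column and zeros elsewhere.

Let $S=(S_2,\dots,S_g)$ be a tuple of real symmetric matrices, and $T=(T_2,\dots,T_g)$ a tuple of real skew-symmetric matrices. All are of order $e$, with zero first row and column. Define a real symmetric tuple $A=A(S,T)$ by
$$A_1=D\otimes I_2,\qquad A_i=E\otimes I_2+S_i\otimes\beta+T_i\otimes U\quad(2\le i\le g).$$

This tuple is irreducible whenever $S\ne0$ and $T\ne0$. Indeed, the spectral projections of $A_1$ and the first block row and column of $A_2$ generate $M_e(\mathbb C)\otimes I_2$. The generated algebra therefore contains $I_e\otimes Z$ for every $2\times2$ block $Z$ of every $A_i$. Adding and subtracting blocks in transposed positions produces $I_e\otimes\beta$ and $I_e\otimes U$. These complete a set of generators for $M_d(\mathbb C)$.

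Restrict $S$ and $T$ to the unit spheres of their respective spaces, and call the product of these spheres $\Omega$. Their dimensions $a$ and $b$ are given by
$$a+1=(g-1)\frac{e(e-1)}2,\qquad b+1=(g-1)\frac{(e-1)(e-2)}2\ge\frac{a+1}2 .$$
The hypothesis on $\ell$ says that $2\ell<a+1$. Hence $2\ell\le a$ and $\ell\le b$.

Let $\Delta$ be the group of order eight generated by $\beta$ and $U$. Conjugation by $I_e\otimes U$ changes the sign of $S$, and conjugation by $I_e\otimes\beta$ changes the sign of $T$. So $\Delta/\{\pm I\}$ acts freely on $\Omega$, with quotient $\mathbb{RP}^a\times\mathbb{RP}^b$. The cohomology ring of the quotient modulo 2 is
$$\mathbb F_2[x,y]/(x^{a+1},y^{b+1}).$$

The action of $\Delta$ on traceless hermitian $2\times2$ matrices defines a real vector bundle $\eta$ of rank three over the quotient. The matrices $\beta$, $\sqrt{-1}\,U$ and $\alpha$ split it into line bundles with first Stiefel–Whitney classes $x$, $y$ and $x+y$. Therefore
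$$w_2(\eta)=x^2+xy+y^2,\qquad\omega:=\operatorname{Sq}^1w_2(\eta)=xy(x+y).$$
The class $\omega^\ell$ is non-zero, since it contains the monomial $x^{2\ell}y^\ell$.

For odd $k$, let $O_k\subseteq\Omega$ be the invariant open set on which $\lambda_k>\lambda_{k+1}$. We claim that $\omega$ vanishes on $O_k/\Delta$. The spectral subspaces for the $k$ largest eigenvalues form a $\Delta$-equivariant complex vector bundle over $O_k$. Since $k$ is odd, $-I$ acts as $-1$ on its determinant line bundle $\mathcal L$. It follows that $\mathbb C^2\otimes\mathcal L^{-1}$ descends to a hermitian bundle $\mathcal F$ of rank two over $O_k/\Delta$.

The bundle of traceless hermitian endomorphisms of $\mathcal F$ is $\eta$. So on this set $w_2(\eta)$ is the reduction of $c_1(\mathcal F)$ modulo 2. As $\operatorname{Sq}^1$ annihilates reductions of integral classes, the claim follows.

If a class vanishes on each of $\ell$ open sets which cover a space, then its $\ell$-th power is zero. Since $\omega^\ell\ne0$, the sets $O_{k_1},\dots,O_{k_\ell}$ do not cover $\Omega$. A point outside all of them gives the required tuple. For the last assertion, use all $nd/2$ odd indices. $\square$

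## 7. Final remarks on quantisation

Transcendental entries are convenient but not essential. For fixed $g$, $d$ and $n\ge20g^2d^3$, the tuples $X$ for which a conclusion of Theorem 1 or 2 fails form a semialgebraic set defined over $\mathbb Q$. This set contains no generic tuple, so it lies in an algebraic hypersurface. There are consequently universal quantisations with Gaussian integer entries. We have not obtained a construction whose entries have polynomially many digits.

Although the bound (1) is sharp, we have not determined the smallest order of a universal quantisation. For pairs of even order $d\geq8$, Theorems 1 and 4 place the least $n$ at which one $X$ always produces a simple eigenvalue between $(d-2)/8$ and $80d^3$. Similarly, Theorem 2(2) requires $n>(g-1)d$, because $nd$ eigenvalues must separate a semialgebraic family of dimension $(g-1)d^2+1$.

The cubic term in our upper bound comes from asking that about $gd^2$ eigenvectors, each regarded as $d$ vectors in $\mathbb C^n$, be jointly independent. Any substantial improvement must allow these vectors to be dependent. It would be interesting to know whether Theorems 1 and 2 remain true when $n$ is a constant multiple of $gd$, with the count of simple eigenvalues adjusted accordingly.
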